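# Intrinsic Dimensionality Estimation at the Gaussian Threshold for High Dimension, Low Sample Size Data with Arbitrary Noise

Claude

*Autonomous unpublished manuscript*

**Abstract** The intrinsic dimension (ID) of high dimension, low sample size data is the number of covariance eigenvalues that stand above the noise. Under standard Gaussian noise, an eigenvalue below the Baik–Ben Arous–Péché threshold $\sqrt{d/n}$ cannot be detected consistently. We show that this threshold, with the same constant, is attained for every noise that is independent of the signal and has covariance at most the identity. The noise law is unknown, its coordinates may be arbitrarily dependent, and it needs only two moments. We assume a fixed number of factors with bounded fourth moments and polynomially bounded strengths, and $(\log d)^{10}\le n\le d/(\log d)^{10}$. We also find the minimax threshold for noise that is merely uncorrelated with the signal. The estimator iterates leave-group-out ridge regressions and takes polynomial time. In the spiked model of Yata and Aoshima, with fourth moments only, $d^{1-2\gamma}$ observations suffice to count the eigenvalues above $d^\gamma$ for every $\gamma\in(0,1/2)$. This exponent is optimal.

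**Key Words:** BBP transition; Cross data matrix; HDLSS; Least favorable distribution; Number of factors; Ridge regression.

## 1. INTRODUCTION

High dimension, low sample size (HDLSS) data are often modeled by a few factors observed in a very large number of noisy coordinates. Yata and Aoshima (2010a) considered $n$ observations in $\mathbb R^d$ whose covariance matrix has eigenvalues

$$\lambda_i=a_id^{\alpha_i}\ \ (i\le m),\qquad \lambda_i=O(1)\ \text{ uniformly in } i>m, \tag{1}$$

where $m$, $a_i>0$ and $\alpha_1\ge\cdots\ge\alpha_m>0$ are fixed. They defined the intrinsic dimension (ID) $k$ as the number of exponents $\alpha_i$ above a chosen level $\gamma$, which differs from every $\alpha_i$. Their estimator uses the singular values of the cross data matrix formed from two halves of the sample. For $\gamma>1/2$, it needs only uniformly bounded fourth moments of the standardized principal component scores, and no independence between them. For $\gamma\in(1/4,1/2]$, they required Gaussian data and $d^{2-4\gamma}/n\to0$. This leaves the question of how weak an eigenvalue can be counted when nothing is known about the dependence in the noise.

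Earlier answers are of two kinds. Results that allow arbitrary dependence need large samples. For an eigenvalue of order $d^\alpha$ with $\alpha\le1/2$, Yata and Aoshima (2010b) require $d^{2-2\alpha}/n\to0$. With independent scores, $d^{1-2\alpha}/n\to0$ is enough (Yata and Aoshima 2010b, 2012). Nakayama (2026) gives finite-sample bounds for independent sub-Gaussian scores.

Results with a sharp constant restrict the dependence. For linear transforms of independent variables with unit noise variance, a spike separates from the sample bulk when it exceeds $1+\sqrt{d/n}$. This is the BBP transition (Baik et al. 2005; Baik and Silverstein 2006; Bloemendal et al. 2016). In the proportional regime, recent random matrix theory replaces independence by concentration of quadratic forms (Wang et al. 2024; Fan et al. 2026; Ma and Misiakiewicz 2026). Closest to our aim, Perry et al. (2018) showed that Gaussian noise is the hardest among regular i.i.d. noises in the spiked Wigner model. Ding et al. (2020) reached the Gaussian threshold in that model with only two moments, by counting self-avoiding walks. Both works need independent noise entries.

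In this paper, we attain the sharp constant in the HDLSS regime without any such restriction. Let $x_1,\dots,x_n$ be independent copies of

$$x=Az+\xi,\qquad E(zz^T)=I_m,\qquad E(z\xi^T)=0, \tag{2}$$

where $A$ is an unknown $d\times m$ matrix. Let $\lambda_1\ge\cdots\ge\lambda_d$ be the eigenvalues of $\Sigma=E(xx^T)$. The integer $m\ge1$ is fixed, and all distributions may change as $d\to\infty$. Every $x$ whose covariance has rank at least $m$ has the form (2), with $z$ its first $m$ standardized scores. Suppose that $E(\xi\xi^T)\preceq cI_d$ for a known number $c>0$, and put

$$\kappa=\big\|E\big(\|\xi\|^2zz^T\big)\big\|.$$

Here $\|\cdot\|$ is the Euclidean or operator norm. Under assumptions (A1)–(A2) below, we show that the minimax threshold for counting eigenvalues is exactly

$$\sqrt{c\kappa/n}. \tag{3}$$

If $\xi$ is independent of $z$, then $\kappa\le cd$, so (3) is at most the Gaussian threshold $c\sqrt{d/n}$. Thus, dependence and heavy tails in such noise cost nothing, even in the constant.

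Section 2 gives the estimator and its properties. Section 3 gives the matching lower bound, and Section 4 treats two examples. The proofs are collected in the appendix.

## 2. ESTIMATION OF ID

Let $\tau>0$ be the threshold level. We assume the following, where $M$ is a constant:

**(A1)** $E(\xi\xi^T)\preceq cI_d$, $\ E\|z\|^4\le M$ and $\lambda_1\le cd^M$;

**(A2)** $\tau\ge c(\log d)^5$ and $n\ge(\log d)^{10}$.

The cross data matrix works because it never multiplies an observation by itself. We apply the same principle to a power iteration of about $\log d$ steps. Using fresh data at every step would waste a factor $\log d$ of the sample. We therefore reuse almost all the data, and multiply each $x_i$ by a weight $w_i=x_i^Tv$ in which $v$ was computed without $x_i$. The terms $x_iw_i$ are then dependent, and the usual variance calculation for their sum fails.

Ridge regression removes this difficulty. Put $r=n\tau^2/c$. For a $d\times N$ matrix $X$, define

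$$R(X)=\frac{2r}{N}X(rI_N+X^TX)^{-1}.$$

Since $t/(r+t^2)\le1/(2\sqrt r)$, we have for every $X$ and $w$ that

$$\|R(X)w\|^2\le\frac rN\cdot\frac{\|w\|^2}{N}. \tag{4}$$

For pure noise, $Ew_i^2\le cE\|v\|^2$. Hence, one step enlarges the root mean square norm by at most $\sqrt{cr/N}\approx\tau$, whatever the noise law is. We shall see that a spike near the threshold still grows at about the rate of its eigenvalue or faster, provided that $r\ge\kappa$. To reach the $j$th eigenvalue, we iterate on antisymmetric tensors of order $j$.

Fix integers $a,j\ge1$, and put

$$T=\lceil aj\log d\rceil,\quad L_0=ajT,\quad L=L_0+jT,\quad n_0=\lfloor n/L\rfloor,\quad N=L_0n_0.$$

Form $L$ disjoint groups of $n_0$ observations, and let $g(i)$ be the group containing $x_i$. For $S\subset\{1,\dots,L\}$ with $|S|>L_0$, let $S^\circ$ consist of the $L_0$ smallest elements of $S$. Let $X_S$ be the $d\times N$ matrix of the observations in the groups of $S^\circ$, and let $\varrho_{S,i}$ be the column of $R(X_S)$ that corresponds to $x_i$.

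Given $V\in(\mathbb R^d)^{\otimes j}$, set $V_S=V$ when $|S|=L_0$. For larger $S$, define recursively

$$V_S=\sum_{i:\,g(i)\in S^\circ}(\varrho_{S,i}x_i^T)^{(t)}\,V_{S\setminus g(i)}. \tag{5}$$

Here $t\in\{1,\dots,j\}$ satisfies $t\equiv|S|-L_0\pmod j$, and the superscript means that the matrix acts on the $t$th tensor factor. When $t=j$, we follow (5) by the orthogonal projection $\mathrm{Alt}$ onto antisymmetric tensors. Note that $V_S$ depends only on the groups in $S$.

Let $P_j$ be the linear map $V\mapsto V_{\{1,\dots,L\}}$, and let $\|\cdot\|_F$ be the Frobenius norm. Define

$$G_0=1,\qquad G_j=\|P_j\|_F^{1/T},\qquad \hat\nu_j=G_j/G_{j-1},$$

with $0/0=0$. Given $\epsilon\in(0,1)$, choose $a$ so that

$$e^{3(M+1)/a}\sqrt{1+1/a}<\frac{1+\epsilon}{1+\epsilon/2}. \tag{6}$$

We estimate ID by

$$\hat k=\min\{j\ge0:\ \hat\nu_{j+1}<(1+\epsilon/2)\tau\}.$$

Below, $k\ge0$ is fixed, and a condition on $\lambda_k$ is void when $k=0$.

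**Theorem 2.1.** *Assume (A1), (A2) and $n\tau^2\ge c\kappa$. If $\lambda_k\ge(1+\epsilon)\tau$ and $\lambda_{k+1}\le\tau/2$, then $P(\hat k=k)\to1$ as $d\to\infty$.*

**Remark 1.** The estimator uses $c$, $\tau$, $\epsilon$ and $M$, and no other information about the distribution. The recursion visits at most $2^L=d^{O(a^2j^2)}$ sets. Hence, with probability tending to one, $\hat k$ takes a number of arithmetic operations that is polynomial in $n$ and $d$, for fixed $k$, $\epsilon$ and $M$. The degree is large, and we do not claim that the estimator is practical in this form.

**Remark 2.** Several ingredients are borrowed. Leaving out the receiving observation is the cavity method (Mézard et al. 1987). Products over distinct observations estimate spectral moments in Kong and Valiant (2017). Recursion over sets of groups is color coding (Alon et al. 1995), which Hopkins and Steurer (2017) and Ding et al. (2020) used for estimation. Exterior powers are the standard way to compute several Lyapunov exponents (Benettin et al. 1980). Our contribution is to combine these with (4), which replaces the enumeration of walks and makes independence of the coordinates unnecessary.

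We next estimate the eigenvalues themselves and remove the factor $1/2$ in Theorem 2.1. Let $\omega=2r/(r+\|\xi\|^2)$, and consider the condition

**(A3)** $E(\omega zz^T)-E(\omega)I_m\to0$.

It holds exactly if $\|\xi\|$ is independent of $z$. By the Cauchy–Schwarz inequality, it also holds if $\|\xi\|^2/t_d\to1$ in probability for some numbers $t_d$, or if $E\|\xi\|^2=o(r)$. With $X=[x_1,\dots,x_n]$, define

$$\hat\omega=\max\Big\{1,\ \frac{2r}{n}\,\mathrm{tr}(rI_n+X^TX)^{-1}\Big\},\qquad \hat\lambda_j=\hat\nu_j/\hat\omega .$$

Let $\tilde k$ be defined like $\hat k$, with $\hat\lambda_{j+1}$ in place of $\hat\nu_{j+1}$.

**Theorem 2.2.** *Assume (A1)–(A3) and $n\tau^2\ge c\kappa$.*

*(I) If $\lambda_k\ge(1+\epsilon)\tau$ and $\lambda_{k+1}\le\tau$, then $P(\tilde k=k)\to1$.*

*(II) If $\lambda_j\ge(1+\epsilon)\tau$ and $\lambda_j=o(\tau^2/c)$, then $P(|\hat\lambda_j/\lambda_j-1|\le\epsilon)\to1$.*

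**Corollary 2.1.** *Assume (A1) with $c=1$, and let $\xi$ be independent of $z$. Suppose that $(\log d)^{10}\le n\le d/(\log d)^{10}$, and take $\tau=\sqrt{d/n}$. If*

$$\lambda_k\ge(1+\epsilon)\sqrt{d/n}\quad\text{and}\quad\lambda_{k+1}\le\sqrt{d/n},$$

*then $P(\tilde k=k)\to1$.*

For model (1), no constants need to be known.

**Corollary 2.2.** *Assume (1), with uniformly bounded fourth moments of the standardized scores. Let $\gamma\in(0,1/2)$ differ from every $\alpha_i$, and let $k=\#\{i:\alpha_i>\gamma\}$. Compute $\hat\nu_j$ with $a=1$, $c=\log d$ and $\tau=d^\gamma\log d$. If $n\ge d^{1-2\gamma}$, then*

$$\min\{j\ge0:\ \hat\nu_{j+1}<\tau\log d\}=k$$

*with probability tending to one.*

The sample size $d^{1-2\gamma}$ is the square root of the bound that Yata and Aoshima (2010a) obtained for Gaussian data, and the restriction $\gamma>1/4$ has disappeared.

## 3. LOWER BOUND

Fix $k\ge1$ and $p\in(0,1]$. Let $\chi$ be a Bernoulli variable with mean $p$. Let $z^0$ and $\xi^0$ be standard Gaussian vectors in $\mathbb R^k$ and $\mathbb R^d$, with all three independent. Put

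$$z=p^{-1/2}\chi z^0,\qquad \xi=(c/p)^{1/2}\chi\,\xi^0 .$$

Then $E(\xi\xi^T)=cI_d$, $\kappa=cd/p$, and $E\|z\|^4$ is constant. For $p=1$ the data are Gaussian.

Let the first $k-1$ columns of $A$ be any multiples of the first $k-1$ coordinate vectors. Under $\mathbb P_0$, the last column is zero. Under $\mathbb P_u$, it is $\sqrt\theta\,u$, where $u$ is a unit vector orthogonal to those coordinate vectors. So $\mathbb P_u$ has one additional spiked eigenvalue, $\theta+c$.

**Theorem 3.1.** *Suppose that $n,d\to\infty$ and $\limsup n\theta^2/(c\kappa)<1$. Then every estimator $\check k$ with $\mathbb P_0(\check k=k-1)\to1$ satisfies $\inf_u\mathbb P_u(\check k=k)\to0$.*

The proof uses the standard second moment method; compare Onatski et al. (2013), Cai et al. (2015) and Perry et al. (2018). Together with Section 2, the theorem has three consequences.

- The constant in (3) cannot be lowered, for any fixed value of $\kappa/(cd)\ge1$. Eigenvalues of size $(1+\epsilon)\sqrt{c\kappa/n}$ are counted by Theorem 2.1, and those of size $(1-\epsilon)\sqrt{c\kappa/n}$ cannot be.
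- In the setting of Corollary 2.1, standard Gaussian noise is least favorable.
- The exponent in Corollary 2.2 is optimal. If $n\asymp d^{1-2\gamma'}$ with $\gamma<\gamma'<1/2$, take $c=p=1$ and $\theta=d^\alpha-1$ with $\gamma<\alpha<\gamma'$.

**Remark 3.** These are minimax statements, and a particular noise law may allow a lower threshold. Assumption (A2) excludes the proportional regime $n\asymp d$. We do not know whether $1+\sqrt{d/n}$ can be attained there under arbitrary dependence.

## 4. EXAMPLES

**Example 1.** Let $d$ be a power of two. Let $\xi$ be a uniformly chosen column of a Hadamard matrix, multiplied by a random sign and independent of $z$. Its coordinates are uncorrelated signs, so all their moments are bounded. Take $n=2\lfloor d^b\rfloor$ with $1/2<b<1$, and split the data into halves $X_1$ and $X_2$.

Up to permutations, the noise part of $X_1^TX_2$ is block diagonal. It has one rank-one block with entries $\pm d$ for each column drawn in both halves. The number of blocks is of order $n^2/d$, which tends to infinity. The signal is a perturbation of rank at most $2m$. Hence, the cross data matrix $2n^{-1}X_1^TX_2$ has a diverging number of singular values of size at least $2d/n$. Counting its singular values fails at every level below $2d/n$, whereas Corollary 2.1 applies at the level $\sqrt{d/n}$.

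**Example 2.** Consider $n$ documents of $\ell\le d$ words each, from a vocabulary of size $d$. A document has a uniformly random topic $z=\pm1$. Given $z$, its words are independent, and word $i$ has probability $(1+\rho z\delta_i)/d$. Here $0\le\rho\le1$, and $\delta\in\{\pm1\}^d$ is unknown with $\sum_i\delta_i=0$.

Let $x$ be the vector of word counts with $\ell/d$ subtracted from each coordinate. Then (2) holds with $A=\ell\rho\delta/d$, $c=\ell/d$ and $\kappa\le\ell$, and the noise depends on the signal. Take $\tau=\ell/\sqrt{nd}$ and $n$ in the range of Corollary 2.1. By Theorem 2.1, $\hat k$ distinguishes $\rho=0$ from

$$n\ell^2\rho^4/d\ge(1+\epsilon)^2 .$$

Two documents have, on average, $\ell^2(1+\rho^2zz')/d$ matching pairs of words. For fixed $\rho$, the graph of shared words has bounded mean degree near the boundary, and the condition above is its Kesten–Stigum condition. Stephan and Zhu (2023) reach a bound of this type for long sparse matrices with a non-backtracking operator. Here, the sparse and Gaussian cases follow from the same theorem.

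## APPENDIX

Dividing $x$ by $\sqrt c$ divides $\tau$, $r$, $\kappa$, $\lambda_j$ and $\hat\nu_j$ by $c$. Except in the proof of Theorem 3.1, we therefore take $c=1$, so that $r=n\tau^2\ge\kappa$. Fix $a$ and $j$. Throughout, $d$ is large, and $K$ denotes constants depending only on $m,M,a,j$. Put

$$\beta=(\log d)^{-11/10},\qquad \eta=\beta^2,\qquad \sigma=\sqrt{r/N}\ge\tau .$$

Since $L\le K\log d$, (A2) gives $N/n\to a/(a+1)$ and

$$\beta T\to0,\qquad \sigma^{-1/2}+n_0^{-1/4}+L^{1/2}\tau^{-1}=o(\eta). \tag{7}$$

We first normalize the factors. Let $C=E(\omega zz^T)$. For a unit vector $u$, Jensen's inequality under the probability measure $(u^Tz)^2dP$ gives $u^TCu\ge2r/(r+\kappa)\ge1$. Hence $I\preceq C\preceq2I$.

Choose an orthogonal matrix $O$ such that

$$B:=AC^{1/2}O=U\Lambda^{1/2},\qquad \Lambda=\mathrm{diag}(\mu_1,\dots,\mu_m),\quad \mu_1\ge\cdots\ge\mu_m,$$

where $U$ has orthonormal columns $u_l$. Put $\mu_l=0$ for $l>m$. Since $BB^T=ACA^T$ and $AA^T\preceq\Sigma\preceq AA^T+I$, we have

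$$\lambda_{\min}(C)(\lambda_l-1)\le\mu_l\le\lambda_{\max}(C)\lambda_l. \tag{8}$$

With $y=O^TC^{-1/2}z$, we have $x=By+\xi$ and

$$E(\omega yy^T)=I,\qquad E(yy^T)\preceq I,\qquad E(y\xi^T)=0,\qquad E\|y\|^4\le M .$$

The matrix $F_0=E(\omega y\xi^T)$ satisfies $\|F_0\|\le\sqrt2$ by the Cauchy–Schwarz inequality. We also use $\omega\le2$ and $\omega^2\|\xi\|^2\le r$.

Next, we separate the signal coordinates from the noise. Let $e_l$ be the coordinate vectors of $\mathbb R^m$, and put

$$\Gamma=\sum_{l:\,\mu_l\ge\sigma}\mu_l^{-1/2}u_le_l^T,\qquad \Pi=I-\Gamma B^T,\qquad F=F_0\Pi .$$

Then $\Pi$ is an orthogonal projection, $\Pi\Gamma=0$, $\|\Gamma\|\le\sigma^{-1/2}$ and $\|\Pi B\|\le\sigma^{1/2}$. On $\mathcal V=\mathbb R^m\oplus\mathrm{range}(\Pi)$, define a Euclidean norm by

$$|(s,b)|^2=\|s\|^2+\beta^2\|b\|_*^2,\qquad \|b\|_*^2=\|b\|^2+4\|Fb\|^2 .$$

Embed $\mathbb R^d$ in $\mathcal V$ by $\iota v=(B^Tv+Fv,\ \Pi v)$. If $\iota v=(s,b)$, then $v=b+\Gamma(s-Fb)$. Therefore

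$$K^{-1}\beta\|v\|\le|\iota v|\le Kd^{M/2}\|v\|. \tag{9}$$

For $h=(s,b)\in\mathcal V$, define

$$f_h(y,\xi)=(y+\Gamma^T\xi)^T(s-Fb)+\xi^Tb .$$

Then $f_{\iota v}=x^Tv$. Since $y$ and $\xi$ are uncorrelated and $b$ is orthogonal to the range of $\Gamma$, we have

$$Ef_h^2\le2\|s-Fb\|^2+\|b\|^2\le4\|s\|^2+\|b\|_*^2,\qquad E(\omega yf_h)=s+F_0\Gamma(s-Fb). \tag{10}$$

Finally, put $\nu_l=\mu_l/\{1+\mu_l/(2\sigma^2)\}$ and

$$D_0=\mathrm{diag}(\nu_l)_{l\le m},\qquad D=\mathrm{diag}(\max\{\nu_l,\sigma\})_{l\le m},\qquad \Delta(s,b)=(Ds,\sigma b).$$

The map $\Delta$ is self-adjoint on $\mathcal V$.

For a set $S$, write $X_S=BY+\Xi$, where $Y$ and $\Xi$ have columns $y_i$ and $\xi_i$. Let $W=\mathrm{diag}(\omega_i)$, and let $H$ be $\Xi^T\Xi$ with its diagonal replaced by zero. Put $y^>=y\,1\{\|y\|>n_0^{1/4}\}$. We call $S$ *good* if the following hold:

(G1) $\|YWH\|\le\eta r\sqrt N$;

(G2) $\|N^{-1}YWY^T-I\|\le\eta$ and $\|Y\|^2\le3(m+1)N$;

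(G3) $\sum_{g(i)\in S^\circ}\|y_i^>\|^2\le\eta^2N$;

(G4) $\|U^T\Xi\|+\|F\Xi\|\le\eta\sqrt{\sigma N}$.

Whether $S$ is good depends only on the groups in $S^\circ$.

**Lemma 1.** *With probability tending to one, all sets $S$ are good.*

*Proof.* We bound each left side by a variable that does not depend on $S$.

For (G1), let $Q_g$ be the $m\times n$ matrix whose $i$th column is $\sum_{l\ne i,\ g(l)=g}\omega_ly_l\xi_l^T\xi_i$. Then $\|YWH\|\le\sum_{g=1}^L\|Q_g\|_F$. Taking the expectation over $\xi_i$ first, we see that each column has mean square at most

$$n_0E(\omega^2\|\xi\|^2\|y\|^2)+n_0^2\|F_0\|_F^2\le m(n_0r+2n_0^2)\le3mn_0r .$$

Hence, by (7),

$$E\sum_g\|Q_g\|_F\le n\sqrt{3mLr}\le KL^{1/2}\tau^{-1}r\sqrt N=o(\eta r\sqrt N).$$

The first norm in (G2) is at most $N^{-1}\sum_g\|\sum_{g(i)=g}(\omega_iy_iy_i^T-I)\|_F$. Its mean is at most $Kn_0^{-1/2}=o(\eta)$. The second part of (G2) follows from Chebyshev's inequality for $\sum_{i\le n}\|y_i\|^2$, since $n\le3N$.

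For (G3), we have $E\sum_{i\le n}\|y_i^>\|^2\le nMn_0^{-1/2}=o(\eta^2N)$. For (G4), we have

$$E\sum_{i\le n}(\|U^T\xi_i\|^2+\|F\xi_i\|^2)\le3mn=o(\eta^2\sigma N).$$

Markov's inequality completes the proof. $\square$

The next lemma is deterministic. Write $\|w\|_N=\|w\|/\sqrt N$.

**Lemma 2.** *Let $S$ be good. For any $w\in\mathbb R^N$, put $\hat s=N^{-1}YWw$ and $(s',b')=\iota(R(X_S)w)$. Then*

$$\|b'\|_*^2\le(1+K\beta)\sigma^2\|w\|_N^2,\qquad \|D^{-1}(s'-D_0\hat s)\|\le K\eta\|w\|_N .$$

*Proof.* We may take $\|w\|_N=1$. Put

$$\zeta=\frac{2r}{N}(rI+X_S^TX_S)^{-1}w,\qquad v=X_S\zeta,\qquad \varphi=Y\zeta,\qquad \psi=B^Tv .$$

Then $v=B\varphi+\Xi\zeta$ and $\|\zeta\|\le2/\sqrt N$. By (4), (G2) and (G4),

$$\|v\|\le\sigma,\qquad \|\varphi\|+\|\hat s\|\le K,\qquad \|U^T\Xi\zeta\|+\|F\Xi\zeta\|\le2\eta\sqrt\sigma .$$

It follows that $\|B\varphi\|=\|U^T(v-\Xi\zeta)\|\le2\sigma$. Since $\|FB\|\le\sqrt{2\sigma}$, it also follows that

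$$\|Fv\|\le K\sqrt\sigma. \tag{11}$$

Thus $\|b'\|_*^2\le\sigma^2+K\sigma$, which gives the first claim.

The equation $r\zeta+X_S^Tv=(2r/N)w$ can be written as

$$(rI+\Xi^T\Xi)\zeta+Y^T\psi+\Xi^TB\varphi=(2r/N)w .$$

Multiply it on the left by $YW/(2r)$, and use $W(rI+\Xi^T\Xi)=2rI+WH$. We obtain

$$\varphi+\frac{YWH\zeta}{2r}+\frac{YWY^T}{N}\,\frac{\psi}{2\sigma^2}+\frac{YW\Xi^TB\varphi}{2r}=\hat s .$$

The second term has norm at most $\eta$ by (G1). Since $B\varphi=UU^TB\varphi$, the fourth term has norm at most

$$K\sqrt N\cdot\eta\sqrt{\sigma N}\cdot\sigma/r\le K\eta .$$

Now (G2) gives first $\|\psi\|\le K\sigma^2$, and then

$$\varphi+\psi/(2\sigma^2)=\hat s+e,\qquad \|e\|\le K\eta .$$

We also have $\psi=\Lambda\varphi+\Lambda^{1/2}U^T\Xi\zeta$. Eliminating $\varphi$ yields

$$\psi=D_0(\hat s+e)+D_0^{1/2}\{I+\Lambda/(2\sigma^2)\}^{-1/2}U^T\Xi\zeta .$$

Note that $s'=\psi+Fv$ and

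$$\|D^{-1}D_0\|\le1,\qquad \|D^{-1}D_0^{1/2}\|\le\sigma^{-1/2},\qquad \|D^{-1}\|\le\sigma^{-1}.$$

With (11) and (7), these bounds give the second claim. $\square$

A *family of level $l$* is a collection of square integrable random elements $h_S=(s_S,b_S)$ of $\mathcal V$, indexed by the sets with $|S|=l$, such that $h_S$ depends only on the pairs $(z_i,\xi_i)$ in the groups of $S$. For $|S|=l+1$, let $\mathrm{av}$ denote the average over $g\in S^\circ$, and put

$$w_i=f_{h_{S\setminus g(i)}}(y_i,\xi_i),\qquad \bar s=\mathrm{av}\,s_{S\setminus g}.$$

Define

$$(\Phi h)_S=\begin{cases}\iota(R(X_S)w)&\text{if } S \text{ is good},\\ (D_0\bar s,\,0)&\text{otherwise.}\end{cases}$$

The map $\Phi$ is linear. Let $J=\Delta^{-1}\Phi$.

**Lemma 3.** *For any family $h$ of level $l\ge L_0$ and any $S$ with $|S|=l+1$,*

$$E|(Jh)_S|^2\le(1+K\beta)\ \mathrm{av}\,E|h_{S\setminus g}|^2 .$$

*If every member of $h$ equals the same deterministic $(s,0)$ with $D_0s=Ds$, then*

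$$E|(Jh)_S-(s,0)|^2\le K\beta^2\|s\|^2 .$$

*Proof.* Put

$$\mathsf s^2=\mathrm{av}\,E\|s_{S\setminus g}\|^2,\qquad \mathsf b^2=\mathrm{av}\,E\|b_{S\setminus g}\|_*^2,\qquad \mathsf h^2=\mathsf s^2+\beta^2\mathsf b^2 .$$

The observations of group $g$ are independent of $h_{S\setminus g}$. So (10) gives $E\|w\|_N^2\le4\mathsf s^2+\mathsf b^2$.

We compare $\hat s=N^{-1}\sum_i\omega_iy_iw_i$ with $\bar s$. When $S$ is good, (G3) gives

$$\Big\|N^{-1}\sum_i\omega_iy_i^>w_i\Big\|\le2\eta\|w\|_N .$$

The remaining part of $\hat s$ is the average over $g\in S^\circ$ of

$$Z_g=n_0^{-1}\sum_{g(i)=g}\omega_i(y_i-y_i^>)w_i .$$

Condition on $h_{S\setminus g}=(s,b)$. Then $Z_g$ is a mean of i.i.d. terms, with total variance at most $4n_0^{-1/2}(4\|s\|^2+\|b\|_*^2)$. By (10) and $E\|y^>\|^2\le Mn_0^{-1/2}$, its mean differs from $s$ by at most

$$K(\sigma^{-1/2}+n_0^{-1/4})(\|s\|+\|b\|_*).$$

We average over $g$ by Jensen's inequality, which needs no independence between the $Z_g$. With (7), this gives

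$$E\big[1\{S\text{ good}\}\,\|\hat s-\bar s\|^2\big]\le K\eta^2(\mathsf s^2+\mathsf b^2)\le K\beta^2\mathsf h^2 .$$

Lemma 2 now shows that $(Jh)_S=(D^{-1}D_0\bar s+e,\ b'')$, where $e$ and $b''$ vanish when $S$ is not good, and

$$E\|e\|^2\le K\beta^2\mathsf h^2,\qquad E\|b''\|_*^2\le(1+K\beta)(4\mathsf s^2+\mathsf b^2). \tag{12}$$

Consequently,

$$E|(Jh)_S|^2\le(\mathsf s+K\beta\mathsf h)^2+\beta^2(1+K\beta)(4\mathsf s^2+\mathsf b^2)\le(1+K\beta)\mathsf h^2 .$$

For the second claim, we have $D^{-1}D_0\bar s=s$ and $\mathsf b=0$, so it follows from (12). $\square$

**Lemma 4.** *Let $\pi_j=\prod_{l\le j}\max\{\nu_l,\sigma\}$. With probability tending to one, $G_j\le e^{(M+1)/a}\pi_j$. If $\nu_j\ge\sigma$ for all large $d$, then also $G_j\ge e^{-(M+1)/a}\pi_j$ with probability tending to one.*

*Proof.* Consider families with values in $\mathcal V^{\otimes j}$, with the norm $[V]=\max_S(E|V_S|^2)^{1/2}$. Let $\Phi^{(t)}$ and $J^{(t)}$ act on the $t$th factor. Expand the other factors in a fixed orthonormal basis, and sum Lemma 3 over the coordinates. This gives

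$$[J^{(t)}V]\le(1+K\beta)[V]. \tag{13}$$

Start from a constant family of level $L_0$, and apply the round $\mathrm{Alt}\,\Phi^{(j)}\cdots\Phi^{(1)}$ a total of $T$ times. Denote the resulting linear map by $\tilde P$. Since $f_{\iota v}=x^Tv$, we have $\tilde P\iota^{\otimes j}=\iota^{\otimes j}P_j$ on the event $\mathcal G$ that all sets are good.

Maps acting on different factors commute when one of them is the deterministic $\Delta$. Hence, a round equals

$$\mathrm{Alt}\,\Delta^{\otimes j}\,J^{(j)}\cdots J^{(1)} .$$

The norm of $\mathrm{Alt}\,\Delta^{\otimes j}$ is the product of the $j$ largest eigenvalues of $\Delta$, which is $\pi_j$. By (13) and $\beta T\to0$, every deterministic $V\in\mathcal V^{\otimes j}$ satisfies

$$E|\tilde PV|^2\le2\pi_j^{2T}|V|^2 .$$

Apply this to the images under $\iota^{\otimes j}$ of the $d^j$ coordinate tensors, and use (9). We obtain

$$E\big(1_{\mathcal G}\|P_j\|_F^2\big)\le K\beta^{-2j}d^{j(M+1)}\pi_j^{2T}.$$

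By Markov's inequality and Lemma 1, $\|P_j\|_F\le d^{j(M+1)}\pi_j^T$ with probability tending to one. Since $T\ge aj\log d$, this proves the upper bound.

Now suppose that $\nu_j\ge\sigma$. For $l\le j$ we have $\mu_l\ge\sigma$, so $\iota(\mu_l^{-1/2}u_l)=(e_l,0)$. Put

$$V^0=\sqrt{j!}\ \mathrm{Alt}\big(\mu_1^{-1/2}u_1\otimes\cdots\otimes\mu_j^{-1/2}u_j\big),\qquad V^*=\iota^{\otimes j}V^0 .$$

Then $\|V^0\|\le1$ and $|V^*|=1$. The contraction $\pi_j^{-1}\mathrm{Alt}\,\Delta^{\otimes j}$ fixes $V^*$. Regard $V^*$ as a constant family at every level. The second part of Lemma 3 gives $[J^{(t)}V^*-V^*]\le K\beta$.

Thus, if each round is divided by $\pi_j$, the distance $\varepsilon_l$ from $V^*$ after $l$ steps satisfies

$$\varepsilon_0=0,\qquad \varepsilon_{l+1}\le(1+K\beta)\varepsilon_l+K\beta .$$

Hence $\varepsilon_{jT}\to0$, and $|\tilde PV^*|\ge\pi_j^T/2$ with probability tending to one. By Lemma 1 and (9),

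$$\|P_j\|_F\ge\|P_jV^0\|\ge d^{-j(M+1)}\pi_j^T$$

with probability tending to one. This proves the lower bound. $\square$

**Proof of Theorem 2.1.** The numbers $\mu_l$ do not depend on $j$. Put

$$\tau_a=\tau\sqrt{1+1/a},\qquad \bar\nu_l=\frac{\mu_l}{1+\mu_l/(2\tau_a^2)} .$$

For each fixed $j$, we have $\sigma=(1+o(1))\tau_a$ and $\nu_l=(1+o(1))\bar\nu_l$. Suppose that $k=0$ or $\liminf\bar\nu_k/\tau_a>1$. Applying Lemma 4 for $j=1,\dots,k+1$, we find with probability tending to one that

$$\big|\log(\hat\nu_j/\bar\nu_j)\big|\le\frac{3(M+1)}a\quad(j\le k),\qquad \hat\nu_{k+1}\le e^{3(M+1)/a}\max\{\bar\nu_{k+1},\tau_a\}. \tag{14}$$

By (8) and $\tau\to\infty$, we have $\bar\nu_k\ge(1+\epsilon-o(1))\tau$ and $\bar\nu_{k+1}\le2\lambda_{k+1}\le\tau$. By (6), the condition for (14) holds.

The right side of (6) is less than $1+\epsilon/2$. Therefore (14) gives $\hat\nu_j>(1+\epsilon/2)\tau$ for $j\le k$, and $\hat\nu_{k+1}<(1+\epsilon/2)\tau$. Hence $\hat k=k$ with probability tending to one. $\square$

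**Proof of Theorem 2.2.** Put $\bar\omega=E\omega$. By (A3) and $C\succeq I$, we have $\bar\omega\ge1-o(1)$.

We first show that $\hat\omega-\bar\omega\to0$ in probability. Let $\Xi$, $W$ and $H$ now refer to all $n$ observations, and put $\Omega=rI+\Xi^T\Xi$. The matrices $(rI+X^TX)^{-1}$ and $\Omega^{-1}$ differ by a matrix of rank at most $2m$ and norm at most $1/r$. Moreover,

$$W-2r\Omega^{-1}=\Omega^{-1}HW,\qquad E\|HW\|_F^2\le n^2r .$$

Hence,

$$\Big|\frac{2r}n\mathrm{tr}(rI+X^TX)^{-1}-\frac1n\mathrm{tr}\,W\Big|\le\frac{4m}n+\frac{\|HW\|_F}{r\sqrt n}=o_p(1).$$

Since the $\omega_i$ are bounded and i.i.d., $n^{-1}\mathrm{tr}\,W-\bar\omega\to0$ in probability, and the claim follows.

By (A3) and (8), we have $\mu_l\le(1+o(1))\bar\omega\lambda_l$ for every $l$, and $\mu_l=(1+o(1))\bar\omega\lambda_l$ whenever $\lambda_l\ge\tau$. In case (I), it follows that

$$\bar\nu_k/\bar\omega\ge(1+\epsilon-o(1))\tau,\qquad \max\{\bar\nu_{k+1},\tau_a\}/\bar\omega\le(1+o(1))\tau_a .$$

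So (14) and (6) give $P(\tilde k=k)\to1$. In case (II), we have $\bar\nu_j=(1+o(1))\bar\omega\lambda_j$. The first part of (14), with $k=j$, gives the result. $\square$

**Proof of Corollary 2.1.** Independence gives (A3) and $\kappa=E\|\xi\|^2\le d=n\tau^2$. The range of $n$ gives (A2). Apply Theorem 2.2. $\square$

**Proof of Corollary 2.2.** Let $z$ consist of the first $m$ standardized scores, and let $\xi$ be the remainder of $x$. The fourth moment condition gives $\kappa\le E(\|\xi\|^2\|z\|^2)=O(d)$. Hence (A1), (A2) and $n\tau^2\ge c\kappa$ hold for large $d$, with some constant $M$.

Rescale to $c=1$, so that $\tau=d^\gamma$. For $k\ge1$, the quantity $\bar\nu_k\ge\min\{\mu_k/2,\tau_a^2\}$ exceeds $\tau$ by a positive power of $d$. Also, $\bar\nu_{k+1}=o(\tau)$. The derivation of (14) is valid for every fixed $a$. Taking $a=1$ gives the result. $\square$

**Proof of Theorem 3.1.** Let $\bar{\mathbb P}$ be the average of $\mathbb P_u$ over uniformly distributed $u$. Condition on the $\chi_i$ and on $q=\sum_i\chi_i(z^0_{ik})^2$. Put $n'=\sum_i\chi_i$ and $d'=d-k+1$. The first $k-1$ coordinates of the data have the same conditional law under both hypotheses, and they are conditionally independent of the other coordinates.

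After multiplication by $\sqrt{p/c}$, the remaining nonzero data form a $d'\times n'$ matrix. Under $\mathbb P_0$, it is a standard Gaussian matrix $Z$. Under $\bar{\mathbb P}$, it is $Z+\sqrt t\,uv^T$, where $t=\theta q/c$ and $u,v$ are independent uniform unit vectors. The conditional likelihood ratio has second moment

$$E\exp\{t(u^Tu')(v^Tv')\},$$

where $u',v'$ are independent copies of $u,v$.

A coordinate of a uniform unit vector in $\mathbb R^l$ has moment generating function at most $e^{s^2/(2l)}$. Apply this first to $v^Tv'$ and then to $u^Tu'$. With a standard normal variable $g$, the second moment is at most

$$E\exp\Big\{\frac{t^2(u^Tu')^2}{2n'}\Big\}=E\exp\Big\{\frac{tg\,u^Tu'}{\sqrt{n'}}\Big\}\le E\exp\Big\{\frac{t^2g^2}{2n'd'}\Big\}=\Big(1-\frac{t^2}{n'd'}\Big)^{-1/2},$$

provided that $t^2<n'd'$.

By the law of large numbers, $t^2/(n'd')=(1+o_p(1))\,n\theta^2/(c\kappa)$. Hence, the second moment is bounded by a constant with probability tending to one. The Cauchy–Schwarz inequality gives

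$$\bar{\mathbb P}(\mathcal E)\le K'\,\mathbb P_0(\mathcal E)^{1/2}+o(1)$$

for a constant $K'$ and every event $\mathcal E$. Take $\mathcal E=\{\check k=k\}$. $\square$
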